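# Dimension reduction for rough parabolic equations with transport noise: rates and a barrier below Hölder exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well a linear, uniformly parabolic equation with rough transport noise and Dirichlet boundary conditions can be approximated by a linear rough differential equation of dimension $r$. The bounded domain in $\mathbb R^m$, the coefficients and the initial value are smooth. The error is measured in $C([0,T];L^2)$, uniformly over bounded sets of geometric $\alpha$-Hölder rough paths. For $\alpha<1/2$ and every $\varepsilon>0$, we construct reduced systems with error $O(r^{-1/(2m(1-2\alpha))+\varepsilon})$. For nonnegative, nonzero initial values, this exponent is optimal if the noise satisfies a rank condition at one boundary point. For such initial values, superalgebraic convergence is possible if and only if $\alpha\ge1/2$ or the noise is tangent to the boundary. On an interval with non-tangential noise, the barrier is already present in almost every single trajectory driven by a fractional Brownian motion with Hurst index $H\in(1/4,1/2)$: its Kolmogorov widths are $r^{-1/(2-4H)+o(1)}$. In contrast, the eigenvalues of the associated Itô Gramian decay superalgebraically whenever the Itô equation on the interval is strictly parabolic.

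## Introduction

Rough paths theory [19, 9] gives a pathwise meaning to differential equations whose noise need not be a semimartingale. Linear parabolic equations with rough transport noise can be treated by flow transformations [5], Feynman–Kac formulas [8] or energy estimates [13]. Simulating such a rough partial differential equation (RPDE) requires solving a large rough differential equation (RDE) for every realization of the driver. Model order reduction (MOR) aims to replace it by one small RDE that serves for all drivers.

Redmann and Riedel [22] initiated MOR for RDEs. They showed that the solution of a linear RDE stays in the image of the Gramian of the corresponding Itô equation, so that the kernel of this Gramian can be removed without error. Their example is a discretized heat equation on an interval with Dirichlet boundary conditions and fractional transport noise of Hurst index $0.4$. There, they observed that small nonzero eigenvalues can be discarded as well. Gramian-based methods have also been developed for fractional drivers with $H\ge1/2$ [15] and for signature models [2]. These works leave open how reducible the RPDE itself is. Parabolic smoothing suggests very fast convergence in the reduced dimension, whereas transport is the standard cause of slowly decaying Kolmogorov widths [21, 11, 12].

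This paper addresses that question for

$$du=Lu\,dt+\sum_{k=1}^d\big(\langle\beta_k,\nabla u\rangle+\gamma_ku\big)\,d\mathbf W^k\ \text{ in }D\subset\mathbb R^m,\qquad u|_{\partial D}=0,\qquad u(0)=g,$$

where $L$ is uniformly elliptic, $D$ is bounded and connected, and all data are smooth. Let $e_r$ be the smallest error in $C([0,T];L^2(D))$ that a linear RDE of dimension $r$ achieves uniformly on a ball of geometric $\alpha$-Hölder rough paths. Our main results are Theorems 4.3 and 5.4. For $\alpha<1/2$, they give

$$c\,r^{-\frac1{2q(1-2\alpha)}}\le e_r\le C_\varepsilon\,r^{-\frac1{2m(1-2\alpha)}+\varepsilon}.$$

Here $q\in\{0,\dots,m\}$ is a rank determined by the normal components of the $\beta_k$, see (3). The lower bound requires $q\ge1$ and $0\le g\not\equiv0$. The exponents agree when $q=m$. This is the case for every non-tangential noise on an interval and, on every smooth bounded domain, for constant $\beta_k$ that span $\mathbb R^m$. If $\alpha\ge1/2$, or if the noise is tangential ($q=0$), then $e_r$ decays faster than every power of $r$.

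The mechanism is the following. In time $\delta^2$, diffusion acts over a distance $\delta$, while the noise can move the solution by $\delta^{2\alpha}\gg\delta$. The boundary can therefore cut a sharp front into the solution, and the noise can carry this front to $\delta^{2\alpha-1}$ distinguishable positions per direction before it is smoothed out. Boundary irregularity caused by Brownian transport noise was found by Krylov [17], see also [10]. The lower bound combines a stronger form of this effect with the moving-step example of [21].

For the upper bound, we replace the boundary by a steep potential and show that tangential derivatives cost only $\delta^{2\alpha-1}$. The key ingredient is Lemma 3.1, which provides essentially half a time derivative uniformly in the potential. Galerkin systems with skew-symmetric noise coefficients then turn this regularity into a reduced RDE.

Section 6 treats non-tangential noise on an interval, with $0\le g\not\equiv0$. This includes the RPDE behind the experiment in [22], for which almost every trajectory turns out to have widths $r^{-5/2+o(1)}$. The Itô Gramian does not detect this. We also show that the worst-case rate remains algebraic if only the average temperature is of interest. We do not determine the exact exponent for that output, nor for the state when $1\le q<m$.

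### Notation and basic definitions

Fix $T,R>0$ and $\alpha\in(0,1/2]$, and set $n=\lfloor1/\alpha\rfloor$. A geometric $\alpha$-Hölder rough path $\mathbf W$ over $\mathbb R^d$ is a limit of lifts of smooth paths in the $\alpha$-Hölder rough path metric [9]. For a word $\mathbf k=(k_1,\dots,k_j)$, the associated iterated integral is $\mathbb W^{\mathbf k}_{s,t}$. For operators $\Gamma_1,\dots,\Gamma_d$, we put $\Gamma_{\mathbf k}=\Gamma_{k_j}\cdots\Gamma_{k_1}$. Let $\mathcal W$ be the set of geometric $\alpha$-Hölder rough paths on $[0,T]$ with

$$|\mathbb W^{\mathbf k}_{s,t}|\le(R|t-s|^\alpha)^{|\mathbf k|},\qquad 1\le|\mathbf k|\le n.$$

Bounded sets of paths with Hölder exponent above $1/2$ are covered by the case $\alpha=1/2$.

We write $\|\cdot\|$ for the $L^2$-norm. The Kolmogorov width of a set $\mathcal M\subset L^2$ is

$$d_r(\mathcal M)=\inf_{\dim\mathcal Z\le r}\ \sup_{h\in\mathcal M}\operatorname{dist}(h,\mathcal Z).$$

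Constants $C,c>0$ may depend on the data, on $\alpha,R,T$ and on fixed indices and exponents. In Sections 1–4, they do not depend on $\mathbf W\in\mathcal W$, on time or on the small parameter $\delta$. The notation $A\lessapprox B$ means that $A\le C_\varepsilon\delta^{-\varepsilon}B$ for every $\varepsilon>0$, and $O(\delta^\infty)$ means $O(\delta^N)$ for every $N$. The standard facts (A1)–(A4) are stated in Appendix A.

## 1 Setting

Let $D\subset\mathbb R^m$ be a bounded, connected open set with smooth boundary. We consider

$$du=Lu\,dt+\sum_{k=1}^d\Gamma_ku\,d\mathbf W^k,\qquad u|_{\partial D}=0,\qquad u(0)=g,\tag{1}$$

where $Lh=\operatorname{div}(a\nabla h)+\langle b,\nabla h\rangle+b_0h$ and $\Gamma_kh=\langle\beta_k,\nabla h\rangle+\gamma_kh$. The coefficients and $g$ are real and smooth on $\overline D$, and $a$ is symmetric and positive definite. The function $g$ need not vanish on $\partial D$.

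A reduced system of order $r$ is a linear RDE in $\mathbb R^r$ together with a linear map $C_r:\mathbb R^r\to L^2(D)$:

$$dx_r=A_rx_r\,dt+\sum_{k=1}^dN_{r,k}x_r\,d\mathbf W^k,\qquad x_r(0)=x_{r,0},\qquad u_r=C_rx_r.\tag{2}$$

Its coefficients do not depend on the driver. We set

$$e_r=\inf_{(2)}\ \sup_{\mathbf W\in\mathcal W}\ \sup_{t\le T}\|u(t)-u_r(t)\|_{L^2(D)}.$$

Clearly $e_r\ge d_r(\mathcal M)$ for $\mathcal M=\{u(t):\mathbf W\in\mathcal W,\ t\le T\}$.

We embed $\overline D$ in a flat torus $\mathbb T$ and extend the data smoothly, keeping $a$ positive definite. The solution $u$ is extended by zero. Let $\varphi\in C^\infty(\mathbb T)$ be negative on $D$ and positive outside $\overline D$. We choose it so that $\{|\varphi|\le z_0\}$ is a collar of $\partial D$ on which $\varphi$ is the signed distance. In the collar, we use local coordinates $(y,z)$ with $y\in\partial D$ and $z=\varphi$. The normal components of the noise are $\nu=(\langle\beta_k,\nabla\varphi\rangle)_{k\le d}$, and we define

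$$q=\max_{y\in\partial D}\ \dim\operatorname{span}\{\nu(y),\partial_{y_1}\nu(y),\dots,\partial_{y_{m-1}}\nu(y)\}.\tag{3}$$

Thus $q=0$ exactly if all $\beta_k$ are tangent to $\partial D$. For constant $\beta_k$, we have $q=\dim\operatorname{span}\{\beta_1,\dots,\beta_d\}$, because $\partial D$ has a point of nonzero Gauss curvature if $m\ge2$.

We use the usual flow transformation, cf. [5, 10]. Let

$$d\psi_t=-\sum_k\beta_k(\psi_t)\,d\mathbf W^k,\qquad d\mu_t=\sum_k\gamma_k(\psi_t)\,d\mathbf W^k,\qquad\psi_0=\mathrm{id},\quad\mu_0=0.$$

Then $S_th=(e^{\mu_t}h)\circ\psi_t^{-1}$ solves the equation on $\mathbb T$ with $L=0$. Put $\varphi_t=\varphi\circ\psi_t$, $D_t=\{\varphi_t<0\}$ and $L_t=S_t^{-1}LS_t$. By (A1), $L_t$ is uniformly elliptic, and its coefficients and $\varphi_t$ are bounded in $C^\alpha([0,T];C^j)$ for all $j$. The function $v(t)=S_t^{-1}u(t)$ is to solve $\partial_tv=L_tv$ in the moving domain $D_t$.

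Let $\pi_t=L_t1$. For fixed $t$, let $Y_s(\zeta)$, $s\le t$, be a stochastic flow with generator $L_{t-s}-\pi_{t-s}$ as in (A3), and set

$$v(t,\zeta)=\mathbb E\Big[g(Y_t)\,e^{\int_0^t\pi_{t-s}(Y_s)ds}\,\mathbf 1_{\{F(\zeta)<0\}}\Big],\qquad F=\max_{s\le t}\varphi_{t-s}\circ Y_s.\tag{4}$$

For smooth drivers, this is the classical Feynman–Kac formula for the variational solution. For rough drivers, we define $u(t)=S_tv(t)$ by (4). Lemma 2.2 shows that this is the limit of the solutions along smooth approximations of $\mathbf W$.

## 2 Removing the boundary by penalization

Let $\chi$ be smooth and nondecreasing, with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$ and $\chi(x)=e^{-1/x}$ for small $x>0$. Then

$$|\chi^{(j)}|\le C_{j,\varepsilon}\,\chi^{1-\varepsilon}\qquad\text{for all }j\ge0\text{ and }\varepsilon\in(0,1).\tag{5}$$

For small $\delta>0$, we define

$$\kappa=\delta^{-1-2/\alpha},\qquad V=\kappa\chi(\varphi/\delta),\qquad V_t=V\circ\psi_t,\qquad g^\delta=g\,\chi(-\varphi/\delta).$$

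Let $v^\delta$ solve $\partial_tv^\delta=(L_t-V_t)v^\delta$ on $\mathbb T$ with $v^\delta(0)=g^\delta$. Then $u^\delta(t)=S_tv^\delta(t)$ solves the RPDE on $\mathbb T$ with drift $L-V$. The comparison with $u$ rests on a volume estimate.

**Lemma 2.1.** *Let $f_s\in C^2(\mathbb T)$ depend continuously on $s$ in a compact interval, and let $M\ge1$. Suppose that $\|f_s\|_{C^2}\le M$ and that $|\nabla f_s|\ge1/M$ on $\{|f_s|\le z_0\}$. Then $F=\max_sf_s$ satisfies $|\{|F|\le\lambda\}|\le CM^3\lambda$ for $0<\lambda\le z_0$.*

*Proof.* If $|F(\zeta)|\le\lambda$, there are a maximizing index $s$ and a signed coordinate vector $e$ with $\partial_ef_s(\zeta)\ge1/(\sqrt mM)$. Call $\zeta$ a point of type $e$. For $0<h\le h_0=cM^{-2}$, Taylor's formula gives

$$F(\zeta+he)\ge f_s(\zeta+he)\ge-\lambda+\frac h{2\sqrt mM}.$$

Hence, on a segment of length $h_0$ parallel to $e$, any two points of type $e$ are at distance at most $4\sqrt mM\lambda$. Fubini's theorem yields the claim. ∎

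**Lemma 2.2.** *Uniformly in $t\le T$ and $\mathbf W\in\mathcal W$,*

$$\|u(t)-u^\delta(t)\|_{L^1}\le C\delta,\qquad\|u(t)-u^\delta(t)\|\le C\delta^{1/2}.$$

*In particular, $u\in C([0,T];L^2)$ depends continuously on $\mathbf W$.*

*Proof.* The function $v^\delta$ is given by (4), with $g^\delta$ in place of $g$ and $\exp(-\int_0^tV_{t-s}(Y_s)ds)$ in place of the indicator. Both integrands are bounded, and they coincide on $\{F<-\delta\}$.

On $\{F>2\delta\}$, the integrand of $v$ vanishes. That of $v^\delta$ vanishes too, unless $\varphi(Y_t)<0$. In that case, $s\mapsto\varphi_{t-s}(Y_s)$ crosses $[\delta,2\delta]$. This takes time at least $(\delta/K)^{2/\alpha}$, where $K$ is its $\alpha/2$-Hölder seminorm. Since $e^{-x}\le1/x$, the integrand is then at most $CK^{2/\alpha}\delta$ in modulus. Its expectation is at most $C\delta$ by (A1) and (A3).

Finally, Lemma 2.1 applies to $f_s=\varphi_{t-s}\circ Y_s$ with a random $M$, whose moments are bounded by (A3). Thus $\int\mathbb P(|F(\zeta)|\le2\delta)\,d\zeta\le C\delta$. This proves the $L^1$-bound, and the $L^2$-bound follows by boundedness. For fixed $\delta$, the solution $u^\delta$ is continuous in $\mathbf W$ by (A1) and the energy estimate. Uniform convergence transfers this to $u$. ∎

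## 3 Anisotropic regularity based on a dissipation lemma

For later use, we embed $\Gamma_k=\Gamma_k^1$ in the family

$$\Gamma_k^\theta=\langle\beta_k,\nabla\rangle+\tfrac12\operatorname{div}\beta_k+\theta\big(\gamma_k-\tfrac12\operatorname{div}\beta_k\big),\qquad\theta\in\mathbb C,\tag{6}$$

and denote the corresponding penalized solutions by $u^{\delta,\theta}$ and $v^{\delta,\theta}$. The flow $\psi$ does not depend on $\theta$. We have $L_t=\operatorname{div}(a_t\nabla)+L_t^{(1)}$, where $a_t$ is real, symmetric and independent of $\theta$, and $L_t^{(1)}$ is a first-order operator with complex coefficients. All estimates in this section are uniform in $|\theta|\le7$.

Let $U(t,s)$ be the propagator of $\operatorname{div}(a_t\nabla)-V_t$ on $L^2(\mathbb T)$. The next lemma bounds its increments by the dissipated energy, however large or rapidly varying $V_t$ is.

**Lemma 3.1.** *With a constant that depends only on the ellipticity bounds of $a_t$,*

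$$\|U(t,s)f-f\|^2\le C\big(\|f\|^2-\|U(t,s)f\|^2\big).$$

*The same holds for $U(t,s)^*$.*

*Proof.* Write $U=U(t,s)$, and let $U^0$ be the propagator for $V=0$. The diffusion $Y_\sigma$ with generator $\operatorname{div}(a_{t-\sigma}\nabla)$ preserves Lebesgue measure. We start it from this measure and let $\mathbb E$ denote the resulting integral. Put $\xi=f(Y_{t-s})$ and $K=\exp(-\int_0^{t-s}V_{t-\sigma}(Y_\sigma)d\sigma)\in[0,1]$. Then $Uf(Y_0)=\mathbb E[K\xi\,|\,Y_0]$ and $U^0f(Y_0)=\mathbb E[\xi\,|\,Y_0]$. Using $1-K^2\ge(1-K)^2$, we find

$$\begin{aligned}\|f\|^2-\|Uf\|^2&=\mathbb E\big[(1-K^2)|\xi|^2\big]+\mathbb E|K\xi-Uf(Y_0)|^2\\&\ge\tfrac12\mathbb E|\xi-Uf(Y_0)|^2\\&=\tfrac12\big(\|f\|^2-\|U^0f\|^2\big)+\tfrac12\|U^0f-Uf\|^2.\end{aligned}$$

It therefore suffices to treat $V=0$. Let $w(\sigma)=U^0(\sigma,s)f$, let $\bar w$ be its mean over $[s,t]$, and put

$$\mathcal D=\int_s^t\|\nabla w\|^2d\sigma\le C\big(\|f\|^2-\|U^0f\|^2\big).$$

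The equation gives $|\langle w(\sigma)-\bar w,h\rangle|\le C((t-s)\mathcal D)^{1/2}\|\nabla h\|$. Taking $h=w(\sigma)-\bar w$ and averaging in $\sigma$ shows that the mean of $\|w-\bar w\|^2$ is at most $C\mathcal D$. The total variation of $\|w-\bar w\|^2$ is at most $C\int_s^t\|\nabla w\|\|\nabla(w-\bar w)\|\,d\sigma\le C\mathcal D$. Hence $\sup_\sigma\|w(\sigma)-\bar w\|^2\le C\mathcal D$, which proves the claim. The adjoint is the propagator for the time-reversed coefficients. ∎

Let $\tau_j=2^{-j}T$, and fix $J$ with $\delta^2/2<\tau_J\le\delta^2$, so that $J\lessapprox1$. Let $Q_j$ be the operator that averages in time over the dyadic intervals of length $\tau_j$. We define

$$\|w\|_{\mathcal E}^2=\int_0^T\big(\|w\|_{H^1}^2+\|V_t^{1/2}w\|^2\big)dt+\max_{0\le j\le J}\frac1{\tau_j}\int_0^T\|w-Q_jw\|^2dt$$

and $\|G\|_{\mathcal E'}=\sup\{|\int_0^T\langle G,w\rangle dt|:\|w\|_{\mathcal E}\le1\}$. The last term in $\|w\|_{\mathcal E}$ measures half a time derivative, a familiar quantity for moving boundaries [14]. The next proof decomposes Duhamel's formula in the manner of Rademacher–Menshov and Christ–Kiselev [6].

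**Lemma 3.2.** *If $\partial_tw=(L_t-V_t)w+G$, then*

$$\sup_t\|w(t)\|+\|w\|_{\mathcal E}\le CJ^2\big(\|w(0)\|+\|G\|_{\mathcal E'}\big).$$

*Proof.* Consider disjoint intervals $I$ and a function $\tilde w$ that equals $U(\cdot,\inf I)f_I$ on each $I$ and vanishes elsewhere. For any increasing times $t_i$,

$$\sum_i\|\tilde w(t_{i+1})-\tilde w(t_i)\|^2\le C\sum_I\|f_I\|^2.$$

Indeed, the bounds of Lemma 3.1 telescope within each $I$, and each $I$ is involved in at most two other increments. Together with the energy identity, this gives

$$\sup_t\|\tilde w(t)\|^2+\|\tilde w\|_{\mathcal E}^2\le C\sum_I\|f_I\|^2.\tag{7}$$

The same holds for pieces of the form $U(\sup I,\cdot)^*f_I$.

Assume first that $L_t^{(1)}=0$. Two times $s<t$ either lie in the same dyadic interval of level $J$, or in the left and right halves $I^-,I^+$ of a unique dyadic interval $I$ of level $j<J$. Duhamel's formula splits accordingly into

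$$w=U(\cdot,0)w(0)+w^\flat+\sum_{j<J}w_j.$$

The first term is covered by (7). If $I$ has level $j$ and midpoint $t_I$, then $w_j=0$ on $I^-$ and $w_j=U(\cdot,t_I)f_I$ on $I^+$, where $f_I=\int_{I^-}U(t_I,s)G(s)ds$. By (7) for the adjoint,

$$\sum_I\|f_I\|^2=\sum_I\int_{I^-}\langle G(s),U(t_I,s)^*f_I\rangle ds\le C\|G\|_{\mathcal E'}\Big(\sum_I\|f_I\|^2\Big)^{1/2}.$$

A second use of (7) gives $\sup_t\|w_j\|+\|w_j\|_{\mathcal E}\le C\|G\|_{\mathcal E'}$.

The function $w^\flat$ solves the equation on each interval $I$ of level $J$, starting from zero. Put

$$\mathcal D=\sum_I\Big(\sup_I\|w^\flat\|^2+\int_I\big(\|\nabla w^\flat\|^2+\|V_t^{1/2}w^\flat\|^2\big)dt\Big).$$

We add the energy identities at the maximizing time and at the right endpoint of each $I$. This gives $\mathcal D\le C|\int_0^T\langle G,\omega w^\flat\rangle dt|$ for a step function $\omega(t)\in\{1,2\}$. Since $\tau_J^{-1}\int_0^T\|w^\flat\|^2dt\le\mathcal D$, both $w^\flat$ and $\omega w^\flat$ have $\mathcal E$-norm at most $C\mathcal D^{1/2}$. Thus $\mathcal D^{1/2}\le C\|G\|_{\mathcal E'}$, and the lemma holds with $J$ in place of $J^2$.

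In general, let $w^0$ solve the problem with the same data and $L_t^{(1)}=0$. As $V_t\ge0$, the standard energy estimate for $w-w^0$ gives $\|w\|_{L^2H^1}\le C\|w^0\|_{L^2H^1}$. Hence $\|L^{(1)}w\|_{\mathcal E'}\le CJ(\|w(0)\|+\|G\|_{\mathcal E'})$. The first case, applied with forcing $G+L^{(1)}w$, concludes the proof. ∎

We can now differentiate the equation along vector fields that are, uniformly in $\delta$, only $1/2$-Hölder in time.

**Lemma 3.3.** *Let $X_t$ be vector fields on $\mathbb T$, continuously differentiable in $t$, such that for all $j\ge1$*

$$\|X_t\|_{C^j}\le C_j,\qquad\|X_t-X_s\|_{C^j}\le C_j|t-s|^{1/2},\qquad\|\partial_tX_t\|_{C^j}\le C_j/\delta,\tag{8}$$

$$|X_t^j\varphi_t|\le C_j\delta\quad\text{on }\{|\varphi_t|\le\delta\}.\tag{9}$$

*Then $v=v^{\delta,\theta}$ satisfies $\sup_t\|X_t^jv(t)\|\lessapprox1$ for all $j\ge0$.*

*Proof.* Put $\mathcal P=\partial_t-L_t+V_t$ and $\operatorname{ad}_X=[X,\cdot\,]$. The function $v$ is smooth in space and $\mathcal Pv=0$. Therefore

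$$\mathcal PX^jv=-\sum_{i=1}^j\binom ji(\operatorname{ad}_X^i\mathcal P)X^{j-i}v.$$

By (9), $\|X_0^jg^\delta\|\le C$. In view of Lemma 3.2 and induction on $j$, it suffices to prove

$$\Big|\int_0^T\langle(\operatorname{ad}_X^i\mathcal P)w,w'\rangle dt\Big|\lessapprox\|w\|_{\mathcal E}\|w'\|_{\mathcal E},\qquad i\ge1.\tag{10}$$

The operator $\operatorname{ad}_X^iL_t$ has order two and coefficients bounded in $C^1$, so it satisfies this bound. The same is true for $\operatorname{ad}_X^iV_t=X_t^iV_t$, because the chain rule, (5) and (9) give $|X_t^iV_t|\le C_\varepsilon\kappa^\varepsilon(1+V_t)$.

The remaining term is $\operatorname{ad}_X^i\partial_t=-Z_t$, with the vector field $Z_t=\operatorname{ad}_{X_t}^{i-1}(\partial_tX_t)$. For a dyadic interval $I=[s,t]$, put $\Xi_I=\operatorname{ad}_{X_s}^{i-1}(X_t-X_s)$. By (8),

$$\|\Xi_I\|_{C^1}\le C|I|^{1/2},\qquad\|\Xi_I-\Xi_{I^-}-\Xi_{I^+}\|_{C^1}\le C|I|.$$

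At level $J$, we also have $\|\int_IZ\,dt-\Xi_I\|_{C^1}\le C|I|^{3/2}/\delta\le C|I|$. Summing over the levels yields $\|Q_lZ\|_{C^1}\le CJ\tau_l^{-1/2}$ for $l\le J$. Moreover, $\|Z_t\|_{C^1}\le C\tau_J^{-1/2}$.

Write $Z=Q_0Z+\sum_{l=0}^JZ^{(l)}$, where $Z^{(l)}=(Q_{l+1}-Q_l)Z$ for $l<J$ and $Z^{(J)}=Z-Q_JZ$. Since $Q_lZ^{(l)}=0$,

$$\int_0^T\langle Z^{(l)}w,w'\rangle dt=\int_0^T\langle w-Q_lw,(Z^{(l)})^*w'\rangle dt+\int_0^T\langle Z^{(l)}Q_lw,w'-Q_lw'\rangle dt.$$

As $\|Z^{(l)}\|_{C^1}\le CJ\tau_l^{-1/2}$, this is at most $CJ\|w\|_{\mathcal E}\|w'\|_{\mathcal E}$ in modulus. The term $Q_0Z$ obeys the same bound, and (10) follows. ∎

From now on, we put

$$\rho=\delta^{2\alpha-1}\ \text{ if }q\ge1,\qquad\rho=1\ \text{ if }q=0.$$

**Proposition 3.4.** *For all $j\ge0$, and uniformly in $t_0\le T$, the function $h=u^{\delta,\theta}(t_0)$ satisfies:*

(a) $\|h\|_{H^j}\lessapprox\delta^{-j}$;

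(b) $\|\Theta^jh\|\lessapprox\rho^j$ *for every fixed smooth vector field $\Theta$ with $\Theta\varphi=0$;*

(c) $\|h\|_{H^j(\{|\varphi|>z\})}\le C(\rho/z)^j$ *for $2\rho\delta\le z\le z_0$.*

*Proof.* By (A1), it suffices to prove the corresponding bounds for $v(t_0)$. Part (a) is Lemma 3.3 with $X=\delta\partial_i$.

For (b), let $\Theta_t$ be the pull-back of $\Theta$ under $\psi_t$, so that $\Theta_t\varphi_t=0$. We need fields that satisfy (8), (9) and $X_{t_0}=\Theta_{t_0}/\rho$. If $q\ge1$, put $\Theta_s=\Theta$ for $s<0$ and

$$\tilde\Theta_t=\delta^{-2}\int_{t-\delta^2}^t\Theta_s\,ds,\qquad X_t=\rho^{-1}\big(\tilde\Theta_t-\tilde\Theta_{t_0}+\Theta_{t_0}\big).$$

In every $C^j$-norm, we have $\tilde\Theta_t-\Theta_t=O(\rho\delta)$, $\partial_t\tilde\Theta_t=O(\rho/\delta)$ and

$$\tilde\Theta_t-\tilde\Theta_s=O\big(\min\{|t-s|^\alpha,\rho|t-s|/\delta\}\big)=O\big(\rho|t-s|^{1/2}\big).$$

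This gives (8). It also gives $\|X_t\varphi_t\|_{C^j}\le C\delta$, and hence (9). If $q=0$, the flow preserves $D$. Then $\varphi_t=\omega_t\varphi_{t_0}$, where $\omega_t^{\pm1}$ is bounded in every $C^j$ and $\omega_t=1+O(|t-t_0|^\alpha)$. In this case, $X_t=\Theta_{t_0}$ has the required properties.

For (c), let $\lambda=cz/\rho$ with small $c$. If $q\ge1$, then $z\ge\delta^{2\alpha}$ implies $\lambda^{2\alpha}\le c^{2\alpha}z$. Consequently, $|\varphi_t|\ge z/2\ge\delta$ on the $\lambda$-neighbourhood of $\{|\varphi_{t_0}|>z\}$ whenever $|t-t_0|\le\lambda^2$. For $q=0$, the same follows from the estimate on $\omega_t$. On this set, $V_t$ is locally constant. If $t_0\le\lambda^2$, then $g^\delta$ locally equals $g$ or $0$ there. The interior estimate (A4) yields (c). ∎

## 4 Construction of the reduced system

We first find a small subspace that contains all penalized solutions up to a negligible error. Real subspaces are complexified where necessary.

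**Lemma 4.1.** *Let $\eta>0$. There is a space $\mathcal Z$ of real trigonometric polynomials of degree at most $\delta^{-2}$ on $\mathbb T$, independent of $R$ and $\mathbf W$, such that $\dim\mathcal Z\le C(\rho\delta^{-\eta})^m\log(1/\delta)$ and*

$$\operatorname{dist}\big(\Gamma_{\mathbf k}^\theta u^{\delta,\theta}(t),\mathcal Z\big)=O(\delta^\infty),\qquad0\le|\mathbf k|\le n,$$

*uniformly in $t\le T$, $|\theta|\le7$ and $\mathbf W\in\mathcal W$.*

*Proof.* Write $h=u^{\delta,\theta}(t)$. Cover $\partial D$ by finitely many charts $y\in(-1,1)^{m-1}$ with a subordinate partition of unity $\omega_i(y)$. We use a partition of unity on $\mathbb T$ that consists of one fixed function supported away from $\partial D$ and of the functions $\omega_i(y)\chi_\ell(z)$. Here $\ell=z_0/2,z_0/4,\dots$ runs down to a last value in $[8\rho\delta,16\rho\delta)$. The function $\chi_\ell$ is supported in $\{|z|<\ell\}$ and satisfies $|\chi_\ell^{(j)}|\le C\ell^{-j}$. Except for the last $\ell$, it vanishes on $\{|z|\le\ell/4\}$.

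In the variables $(y,z/\ell)$, the piece $\omega_i\chi_\ell h$ has compact support in $(-1,1)^m$. Its $j$-th derivative in any one variable has $L^2$-norm $\lessapprox\ell^{-1/2}\rho^j$. For the tangential variables, this is Proposition 3.4(b). For the normal variable, it is part (a) for the last $\ell$ and part (c) otherwise.

Truncating the Fourier series of each piece at degree $\rho\delta^{-\eta}$ therefore causes an error $\lessapprox\delta^{\eta j}$ in $L^2(\mathbb T)$, for every $j$. The piece away from $\partial D$ is treated by (c) and Fourier series on $\mathbb T$. The retained real Fourier modes, extended by zero, span a space $\mathcal Z_0$ of the stated dimension with $\operatorname{dist}(h,\mathcal Z_0)=O(\delta^\infty)$.

Let $\mathcal F$ be the Fourier truncation on $\mathbb T$ at degree $\delta^{-2}$. Define $\mathcal Z$ as the sum of the spaces $\mathcal F\Gamma_{\mathbf k}^\theta\mathcal F\mathcal Z_0$ over $|\mathbf k|\le n$ and $\theta\in\mathbb R$. Since $\Gamma_{\mathbf k}^\theta$ is a polynomial of degree at most $n$ in $\theta$, the dimension grows only by a constant factor, and the complexification contains these spaces for all complex $\theta$. If $h_0\in\mathcal Z_0$ is the best approximation of $h$, then

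$$\Gamma_{\mathbf k}^\theta h-\mathcal F\Gamma_{\mathbf k}^\theta\mathcal Fh_0=(I-\mathcal F)\Gamma_{\mathbf k}^\theta h+\mathcal F\Gamma_{\mathbf k}^\theta(I-\mathcal F)h+\mathcal F\Gamma_{\mathbf k}^\theta\mathcal F(h-h_0).$$

The first two terms are $O(\delta^\infty)$ by Proposition 3.4(a). The last has norm at most $C\delta^{-2n}\|h-h_0\|$. ∎

Let $\Pi$ be the orthogonal projection onto $\mathcal Z$, and put $\hat A=\Pi(L-V)\Pi$ and $\hat N_k^\theta=\Pi\Gamma_k^\theta\Pi$. The Galerkin system is

$$dx^\theta=\hat Ax^\theta dt+\sum_k\hat N_k^\theta x^\theta d\mathbf W^k,\qquad x^\theta(0)=\Pi g^\delta.\tag{11}$$

For $\theta=1$, no uniform stability bound is available to us, since the projection destroys the flow structure. For imaginary $\theta$, however, $\hat N_k^\theta$ is skew-Hermitian, and $\operatorname{Re}\langle\hat Ax,x\rangle\le C\|x\|^2$. The propagator of (11) then satisfies

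$$\|\Phi(t,s)\|\le e^{C(t-s)}\tag{12}$$

for smooth drivers, and hence for all geometric ones.

**Lemma 4.2.** *Uniformly in $\theta\in\mathrm i[0,1]$, $t\le T$ and $\mathbf W\in\mathcal W$, we have $\|u^{\delta,\theta}(t)-x^\theta(t)\|=O(\delta^\infty)$.*

*Proof.* We drop the superscripts $\delta,\theta$ and put $\vartheta=\min\{\alpha,(n+1)\alpha-1\}>0$. There is a fixed exponent $N_0$ such that, for $0\le t-s\le\tau\le\delta^{N_0}$,

$$\begin{aligned}u(t)&=\sum_{|\mathbf k|\le n}\mathbb W_{s,t}^{\mathbf k}\Gamma_{\mathbf k}u(s)+(t-s)(L-V)u(s)+O(\delta^{-N_0}\tau^{1+\vartheta}),\\\Phi(t,s)&=\sum_{|\mathbf k|\le n}\mathbb W_{s,t}^{\mathbf k}\hat N_{\mathbf k}+(t-s)\hat A+O(\delta^{-N_0}\tau^{1+\vartheta}),\end{aligned}$$

in $L^2$ and in operator norm, respectively. The first expansion follows from (A2) and

$$u(t)=S_tS_s^{-1}u(s)+\int_s^tS_tS_\sigma^{-1}(L-V)u(\sigma)\,d\sigma.$$

Here we use that the $C^\alpha([0,T];C^{n+2})$-norm of $u$ is bounded by a fixed power of $1/\delta$, by Proposition 3.4(a), the equation for $v$ and (A1). The second expansion follows from Duhamel's formula and the series in (A2), since $\|\hat N_k\|\le C\delta^{-2}$ and $\|\hat A\|\le C\delta^{-4}+\kappa$.

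Taking adjoints shows that $\Pi\Gamma_k$ and $\Pi(L-V)$ obey these same bounds on $L^2$. Moreover,

$$\Pi\Gamma_k\Gamma_{\mathbf k}u=\hat N_k\Pi\Gamma_{\mathbf k}u+\Pi\Gamma_k(I-\Pi)\Gamma_{\mathbf k}u.$$

Lemma 4.1 and induction give $\Pi\Gamma_{\mathbf k}u=\hat N_{\mathbf k}\Pi u+O(\delta^\infty)$ for $|\mathbf k|\le n$. Similarly, $\Pi(L-V)u=\hat A\Pi u+O(\delta^\infty)$. For every $N$, it follows that

$$\|\Pi u(t)-\Phi(t,s)\Pi u(s)\|\le C_N\delta^N+C\delta^{-N_0}\tau^{1+\vartheta}.$$

Summing these local errors with (12), we obtain

$$\sup_t\|\Pi u(t)-x(t)\|\le C_N\delta^N/\tau+C\delta^{-N_0}\tau^\vartheta.$$

Choosing first $\tau$ as a large power of $\delta$, and then $N$ large, shows that the left-hand side is $O(\delta^\infty)$. So is $(I-\Pi)u$, by Lemma 4.1. ∎

It remains to return from imaginary $\theta$ to $\theta=1$, which we do by extrapolation. Combining unitary evolutions linearly to obtain a non-unitary one is an idea also used in quantum simulation [1].

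**Theorem 4.3.** *In the setting of Section 1, let $\eta>0$ and let $\delta$ be small. There is a reduced system (2), independent of $R$, with skew-symmetric $N_{r,k}$ and order $r\le C\rho^m\delta^{-m\eta}\log^2(1/\delta)$, such that*

$$\|u(t)-u_r(t)\|_{L^2(D)}\le C\delta^{1/2},\qquad\|u(t)-u_r(t)\|_{L^1(D)}\le C\delta$$

*for all $t\le T$ and $\mathbf W\in\mathcal W$. Consequently:*

(i) *If $\alpha<1/2$, then $e_r\le C_\varepsilon r^{-\frac1{2m(1-2\alpha)}+\varepsilon}$ for every $\varepsilon>0$.*

(ii) *If $\alpha=1/2$ or $q=0$, then $e_r\le C_Nr^{-N}$ for every $N$.*

*Proof.* Let $M=\lceil\log(1/\delta)\rceil$ and $\theta_l=\mathrm il/M$ for $l=0,\dots,M$. The Lagrange weights for evaluation at $\theta=1$ are $\omega_l=\prod_{l'\ne l}(1-\theta_{l'})/(\theta_l-\theta_{l'})$. They satisfy

$$\sum_l|\omega_l|\le\sum_l\frac{(\sqrt2M)^M}{l!\,(M-l)!}\le(2\sqrt2\,e)^M\le C\delta^{-3}.$$

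The $L^2$-valued function $\theta\mapsto u^{\delta,\theta}(t)$ is entire. By the standard energy estimate, it is bounded on $|\theta|\le7$, independently of $\delta$. Hermite's remainder formula on the circle $|\theta|=7$ gives

$$\Big\|u^\delta(t)-\sum_l\omega_lu^{\delta,\theta_l}(t)\Big\|\le C(\sqrt2/6)^{M+1}\le C\delta.$$

Let $x_r$ collect the real and imaginary parts of all $x^{\theta_l}$ in an orthonormal basis of $\mathcal Z$, and set $u_r=\operatorname{Re}\sum_l\omega_lx^{\theta_l}|_D$. This is a system of the form (2) of order $2(M+1)\dim\mathcal Z$, with skew-symmetric noise coefficients. Lemma 4.2 yields $\|u^\delta(t)-u_r(t)\|_{L^2(D)}\le C\delta$, and Lemma 2.2 gives both error bounds.

Given a large $r$, take $\delta=r^{-1/(m(1-2\alpha+2\eta))}$ for (i). For (ii), where $\rho=1$, take $\delta=r^{-1/(2m\eta)}$. In both cases the order is at most $r$, and $\eta$ can be chosen arbitrarily small. ∎

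## 5 Lower bounds based on moving fronts

In the rest of the paper, $g\ge0$ on $D$ and $g\not\equiv0$. We fix $t_*\in(0,T)$ and the driver on $[0,t_*]$, and put $f=u(t_*)$. Constants may now depend on these choices, but not on how the driver is continued within $\mathcal W$.

We normalize the flow at $t_*$, replacing $S_t$ by $S_tS_{t_*}^{-1}$. Thus $\psi_{t_*}=\mathrm{id}$ and $v(t_*)=f$. Formula (4) remains valid with the transformed initial value, as the proof of Lemma 2.2 applies in this frame too. The first lemma shows that a boundary which advances faster than diffusion creates a jump.

**Lemma 5.1.** *Let $y_0\in\partial D$ and $0<\alpha_1<1/2$. Suppose that, for a ball $\mathcal B$ around $y_0$, some $c_1>0$ and all small $s>0$,*

$$\{\zeta\in\mathcal B:\varphi(\zeta)\le c_1s^{\alpha_1}\}\subset D_{t_*-s}.\tag{13}$$

*Then, near $y_0$, we have $f=\tilde f\,\mathbf 1_D$ with a strictly positive $C^1$-function $\tilde f$.*

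*Proof.* Let $\mathcal B'$ be a sufficiently small concentric ball, and start $Y$ at $\zeta\in D\cap\mathcal B'$. Let $\Omega_s$ be the event that $|Y_\sigma-\zeta|\le c_1\sigma^{\alpha_1}/2$ for all $\sigma\le s$. Since $\alpha_1<1/2$, applying (A3) on dyadic time scales gives $\mathbb P(\Omega_s^c)\le C_Ns^N$ for all $N$. For small $s$, condition (13) shows that $Y$ is not killed up to time $s$ on $\Omega_s$.

Let $f^{(s)}$ be the value at $t_*$ of the solution of $\partial_tw=L_tw$ on $\mathbb T$ with $w(t_*-s)=v(t_*-s)$. The Markov property gives $|f-f^{(s)}|\le C_Ns^N$ on $D\cap\mathcal B'$. By (A4) and Sobolev embedding, $\|f^{(s)}\|_{C^2}\le Cs^{-m-1}$. Interpolation on the Lipschitz domain $D\cap\mathcal B'$ yields $\|f^{(s)}-f^{(2s)}\|_{C^1}\le Cs$ there. Hence $f$ is $C^1$ up to the boundary near $y_0$, and it has a $C^1$-extension $\tilde f$.

Now fix a small $s$ with $\mathbb P(\Omega_s)\ge1/2$. As $D$ is connected, each point of $D_{t_*-s}$ can be joined, backwards in time and inside the moving domain, to a point where the initial value is positive. The diffusion stays close to such a curve with positive probability. Thus $v(t_*-s)>0$ on $D_{t_*-s}$. This function is lower semicontinuous by Fatou's lemma. On $\Omega_s$, the point $Y_s$ lies in a fixed compact subset of $D_{t_*-s}$. Therefore

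$$f(\zeta)\ge c\,\mathbb E\big[\mathbf 1_{\Omega_s}v(t_*-s,Y_s)\big]\ge c'>0.\qquad∎$$

For a short time after $t_*$, diffusion is a small perturbation. Put

$$F_t=\max_{t_*\le s\le t}\varphi_s,\qquad f_t=(e^{\mu_t}\tilde f)\circ\psi_t^{-1}.$$

Near $y_0$, the functions $f_t$ are bounded in $C^1$ and tend uniformly to $\tilde f$ as $t\downarrow t_*$.

**Lemma 5.2.** *Assume (13). There is a neighbourhood $\mathcal N$ of $y_0$ such that, for small $\tau$ and $t_*\le t\le t_*+\tau$,*

$$\big\|u(t)-f_t\mathbf 1_{\{F_t\circ\psi_t^{-1}<0\}}\big\|_{L^2(\mathcal N)}\le C\tau^{1/4},\tag{14}$$

$$\Big|\int_Du(t)\,d\zeta-\int_{\{F_t<0\}}f\,S_t^*1\,d\zeta\Big|\le C\tau^{1/2}.\tag{15}$$

*Proof.* We apply (4) on $[t_*,t]$ with initial value $f$. The displacement $\xi=\sup_{s\le t-t_*}|Y_s-\zeta|$ satisfies $\mathbb E\xi^2\le C\tau$. If $\xi<c|F_t(\zeta)|$, then survival is equivalent to $F_t(\zeta)<0$, and also to $F_t(Y_{t-t_*})<0$. The exceptional event has probability at most $C\min\{1,\tau/F_t(\zeta)^2\}$. By Lemma 2.1, the integral of this bound over $\mathbb T$ is at most $C\tau^{1/2}$.

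Since $\tilde f$ is Lipschitz, we obtain near $y_0$ that

$$\big|v(t)-\tilde f\mathbf 1_{\{F_t<0\}}\big|\le C\tau^{1/2}+C\min\{1,\tau/F_t^2\}.$$

This implies (14). Globally, $v(t)$ is within $C\tau^{1/2}$ in $L^1$ of $w(t)$, where $\partial_tw=L_tw$ on $\mathbb T$ and $w(t_*)=f\mathbf 1_{\{F_t<0\}}$. Testing this equation with the smooth function $S_t^*1$ gives $\langle w(t)-w(t_*),S_t^*1\rangle=O(\tau)$, which proves (15). ∎

Next, we bound the widths of a family of fronts. For $m=1$, the variable $y$ is absent.

**Lemma 5.3.** *Let $q\ge1$, and let $\mathcal U\subset\mathbb R^{m-1}$ and $\mathcal Q\subset\mathbb R^q$ be balls. For small $\ell>0$ and $w\in\mathcal Q$, consider*

$$h_w(y,z)=f_w(y,z)\mathbf 1_{\{z<\ell p_w(y)\}}\quad\text{on }\mathcal U\times(-z_1,z_1),$$

*where $f_w$ and $p_w$ may depend on $\ell$. Suppose that the $f_w$ are bounded in $C^1$ and converge as $\ell\to0$, uniformly in $(w,y,z)$, to a function $\tilde f\ge c$. Suppose also that $|p_w|\le C$ and that*

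$$|p_w-p_{w'}|+|\nabla_y(p_w-p_{w'})|\ge c|w-w'|\ \text{ on }\mathcal U,\qquad\|p_w-p_{w'}\|_{C^j}\le C_j|w-w'|\ \text{ for all }j.$$

*Then there is $\ell_0>0$ such that $d_r(\{h_w:w\in\mathcal Q\})\ge c(\ell r^{-1/q})^{1/2}$ for all $r\ge1$ and $\ell\le\ell_0$.*

*Proof.* Put $\Lambda=Mr^{1/q}$ and $K=\Lambda/\ell$, with a large constant $M$. Choose $\omega\in C_c^\infty(\mathcal U\times(1,2))$ with $\|\omega\|=1$, and $\chi_0\in C_c^\infty(-z_1,z_1)$ equal to one near zero. Define

$$(\mathcal Hh)(y,\xi)=\frac{-\mathrm iK\xi\,\omega(y,\xi)}{\tilde f(y,0)}\int\chi_0(z)h(y,z)e^{-\mathrm iK\xi z}dz.$$

By Plancherel's theorem, $\|\mathcal H\|\le CK^{1/2}$. In $\mathcal Hh_w$, we integrate by parts in $z$. The remaining integral has norm $O(K^{-1/2})$, again by Plancherel. The boundary term then gives

$$\mathcal Hh_w=E_w+o(1),\qquad E_w=\omega\,e^{-\mathrm i\Lambda\xi p_w(y)},$$

in $L^2$ as $\ell\to0$, uniformly in $w$ and $r$.

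The phase $\xi(p_w-p_{w'})$ has gradient at least $c|w-w'|$ in $(y,\xi)$. Repeated integration by parts yields $|\langle E_w,E_{w'}\rangle|\le C(\Lambda|w-w'|)^{-q-1}$. Pick $2r$ points of $\mathcal Q$ on a lattice of spacing $cr^{-1/q}$. If $M$ is large, the Gram matrix of the corresponding $E_w$ is at least $\frac12I$. Their squared distances to any $r$-dimensional space therefore sum to at least $r/2$, so one of the distances is at least $1/2$. For small $\ell$, we conclude that $\|\mathcal H\|\,d_r(\{h_w\})\ge1/4$. ∎

**Theorem 5.4.** *In the setting of Section 1, let $\alpha<1/2$, $q\ge1$ and $0\le g\not\equiv0$. Then*

$$e_r\ge d_r(\mathcal M)\ge c\,r^{-\frac1{2q(1-2\alpha)}},\qquad r\ge1.$$

*In particular, if $q=m$, both $e_r$ and $d_r(\mathcal M)$ equal $r^{-\frac1{2m(1-2\alpha)}+o(1)}$.*

*Proof.* The set on which the maximum in (3) is attained is open in $\partial D$, so it contains a point $y_0$ with $\nu(y_0)\ne0$. Put $w_0=\nu(y_0)/|\nu(y_0)|^2$. Let $\mathcal Q$ be a small ball around $w_0$ in the span that appears in (3) at $y_0$. For $w\in\mathcal Q$, the field $\beta^w=\sum_kw^k\beta_k$ points strictly outwards near $y_0$.

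Fix $\alpha_1\in(\alpha,1/2)$ and a small $\varepsilon_0>0$. For $t\le t_*$, set

$$W(t)=\varepsilon_0(t_*-t)^{\alpha_1}w_0.\tag{16}$$

Near $y_0$, we have $\varphi_{t_*-s}\le\varphi-\varepsilon_0s^{\alpha_1}/2$ for small $s$, so (13) holds. On $[t_*,t_*+\tau]$, let $W$ move linearly from $0$ to $\ell w$, where $\ell=\varepsilon_0\tau^\alpha$ and $w\in\mathcal Q$. Afterwards, let it be constant. Each piece runs along a straight line. By Chen's relation, the lift belongs to $\mathcal W$ if $\varepsilon_0$ is small, independently of $\tau$ and $w$.

Near $y_0$, the function $\varphi_t$ decreases in $t$ after $t_*$, so $F_t=\varphi$ there. At $t=t_*+\tau$, the map $\psi_t^{-1}$ is the time-$\ell$ flow of $\beta^w$. By the implicit function theorem, we locally have

$$\{F_t\circ\psi_t^{-1}<0\}=\{z<\ell p_w(y)\},\qquad p_w(y)=-\langle\nu(y),w\rangle+O(\ell),$$

where the remainder is $O(\ell)$ with all its derivatives in $(w,y)$. The linear map $w\mapsto(\langle\nu,w\rangle,\nabla_y\langle\nu,w\rangle)(y_0)$ is injective on the span in (3). Lemma 5.3 therefore applies on a small box around $y_0$. With (14), we obtain

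$$d_r(\mathcal M)\ge c(\tau^\alpha r^{-1/q})^{1/2}-C\tau^{1/4}.\tag{17}$$

Choose $\tau^{1/2-\alpha}=c'r^{-1/q}$ with a small $c'$. The right-hand side is then at least $\tau^{1/4}$, which is the claimed bound. The last statement follows from Theorem 4.3. ∎

Together, Theorems 4.3 and 5.4 show that, for $0\le g\not\equiv0$, the errors $e_r$ decay superalgebraically if and only if $\alpha=1/2$ or $q=0$.

## 6 The equation on an interval

We now assume that $m=q=1$ and $0\le g\not\equiv0$. We fix an endpoint $y_0$ of $D$ with $\nu(y_0)\ne0$.

### 6.1 Fractional Brownian drivers

Let $\mathbf W$ be the canonical lift [7] of a $d$-dimensional fractional Brownian motion with independent components and Hurst index $H\in(1/4,1/2)$. The next result shows that the barrier cannot be avoided even by adapting the subspace to the sample path.

We use the following estimate from [4, Lemma 1], which builds on Molchan's persistence exponent [20]. A record time of a process is a time at which it equals its running maximum. For a scalar fractional Brownian motion and fixed $t_0,\varepsilon>0$,

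$$\mathbb P\big([t,t+s]\text{ contains a record time}\big)\le Cs^{1-H-\varepsilon}\tag{18}$$

for all $t\ge t_0$ and all small $s$.

**Theorem 6.1.** *Under the assumptions above, almost surely*

$$d_r\big(\{u(t):t\le T\}\big)=r^{-\frac1{2-4H}+o(1)}.$$

*For every $\varepsilon>0$, there are deterministic systems (2) with $\sup_{t\le T}\|u(t)-u_r(t)\|=O(r^{-\frac1{2-4H}+\varepsilon})$ almost surely.*

*Proof.* For each $\alpha\in(1/4,H)$, the driver belongs to $\mathcal W$ for a random $R$. The systems of Theorem 4.3 do not depend on $R$, so the upper bounds follow by taking $\alpha$ close to $H$.

For the lower bound, fix such an $\alpha$ and any $\alpha_1\in(H,1/2)$. The process $X=-\langle\nu(y_0),W\rangle$ is a nonzero multiple of a scalar fractional Brownian motion. Let $\bar X$ be its running maximum. Almost surely, the measure $d\bar X$ is nonzero, has no atoms and is carried by the record times.

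For dyadic $s<t_0$, consider the set of $t\in[t_0,T]$ with $\bar X(t)-\bar X(t-s)<s^{\alpha_1}$. Its intersection with an interval of length $s$ has $d\bar X$-measure at most $s^{\alpha_1}$, and measure zero if the interval contains no record time. By (18), its expected measure is at most $Cs^{\alpha_1-H-\varepsilon}$. For small $\varepsilon$, this is summable over dyadic $s$. By the Borel–Cantelli lemma, and letting $t_0\downarrow0$, there is almost surely a record time $t_*\in(0,T)$ with

$$X(t_*)-X(t_*-s)\ge\bar X(t_*)-\bar X(t_*-s)\ge(s/2)^{\alpha_1}$$

for all small $s$. In the frame normalized at $t_*$, (A2) gives near $y_0$

$$\varphi_t=\varphi+X(t)-X(t_*)+O\big(|\varphi|\,|t-t_*|^\alpha+|t-t_*|^{2\alpha}\big).\tag{19}$$

Since $2\alpha>\alpha_1$, condition (13) holds.

Next, we claim that almost surely, for all small $\tau$, every subinterval of $[0,T]$ of length $\tau$ contains times $t_1<t_2$ with $X(t_1)-X(t_2)\ge\tau^{\alpha_1}$. Split a dyadic interval of length $s$ into $\lfloor s^{-\varepsilon}\rfloor$ equal parts, where $H(1+\varepsilon)<\alpha_1$. The increments of $X$ over these parts are negatively correlated. By Slepian's inequality, the probability that none of them lies below minus its standard deviation is at most $0.85^{\lfloor s^{-\varepsilon}\rfloor}$. The claim follows from the Borel–Cantelli lemma.

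For $t\in[t_*,t_*+\tau]$, let $z(t)$ be the zero of $\varphi_t$ near $y_0$, in the coordinate $z$. By (19), $z(t)=X(t_*)-X(t)+O(\tau^{2\alpha})$. Locally, $\{F_t\circ\psi_t^{-1}<0\}=\{z<-p(t)\}$, where $p$ is continuous and $p(t_*)=0$. As $\psi_t$ is $C^1$-close to the identity,

$$p(t)\ge\tfrac12\Big(z(t)-\min_{t_*\le s\le t}z(s)\Big).$$

By the claim, $p$ takes every value in $[0,\ell]$, where $\ell=\tau^{\alpha_1}/4$. Lemmas 5.2 and 5.3, with $p_w=-w$ for $w\in[0,1]$, now give (17) for the single trajectory, with $q=1$ and with $\alpha_1$ in place of $\alpha$. Its widths are therefore at least $cr^{-1/(2-4\alpha_1)}$ with a random $c>0$. We conclude by letting $\alpha_1\downarrow H$ along a sequence. ∎

### 6.2 The average temperature as quantity of interest

Let $\bar e_r$ be defined like $e_r$, but for the scalar output $\int_Du(t)\,d\zeta$ and with $C_r:\mathbb R^r\to\mathbb R$. Up to normalization, this is the quantity of interest in [22]. The two exponents below do not match, but they show that the rate is algebraic.

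**Theorem 6.2.** *Let $m=q=1$, $0\le g\not\equiv0$ and $\alpha<1/2$. For every $\varepsilon>0$,*

$$c\,r^{-\frac3{2(1-2\alpha)}}\le\bar e_r\le C_\varepsilon\,r^{-\frac1{1-2\alpha}+\varepsilon}.$$

*Proof.* The upper bound follows from the $L^1$-estimate in Theorem 4.3.

For the lower bound, use (16) up to $t_*$. Then let $W$ move linearly by $pw_0$, and afterwards by $-p'w_0$, each in time $\tau/2$. Here $p,p'\in[0,\ell]$ and $\ell=\varepsilon_0\tau^\alpha$, so that these drivers lie in $\mathcal W$ for small $\varepsilon_0$. The output of (2) at time $t_*+\tau$ is a kernel in $(p,p')$ of rank at most $r$, because it factors through $x_r(t_*+\tau/2)$.

We compute the true output from (15). The weight $S_t^*1$ is smooth in $p-p'$ and equals one for $p=p'$. Consider the two endpoints of the interval $\{F_t<0\}$. Where $\langle\nu,w_0\rangle\le0$, the endpoint depends only on $p$. Where $\langle\nu,w_0\rangle>0$, as at $y_0$, it has moved inwards along the flow of $-\beta^{w_0}$ for the time $(p'-p)_+$. At such an endpoint, $f$ is positive and $C^1$ by Lemma 5.1. The true output is therefore

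$$G(p,p')-\Psi\big((p'-p)_+\big)+O(\tau^{1/2}),$$

where $|\partial_{p'}^2G|\le C$, and $\Psi$ is a fixed $C^2$-function with $\Psi(0)=0$ and $\Psi'(0)>0$.

Put $h=\ell/(2r+1)$, and take second differences in $p'$ with step $h$ at the points $p,p'\in\{h,\dots,2rh\}$. For the true output, this gives the matrix $-\Psi'(0)hI_{2r}$, up to entries of size $O(h^2+\tau^{1/2})$. For the reduced output, it gives a matrix of rank at most $r$. The Frobenius distance of $I_{2r}$ from such matrices is $\sqrt r$. Hence, for small $\tau$,

$$\bar e_r\ge ch\,r^{-1/2}-Ch^2-C\tau^{1/2}\ge c'\tau^\alpha r^{-3/2}-C\tau^{1/2}.$$

Choosing $\tau^{1/2-\alpha}$ as a small multiple of $r^{-3/2}$ proves the claim. ∎

### 6.3 Comparison with the Itô Gramian

Assume the stochastic parabolicity condition $2a>\sum_k\beta_k^2$ on $\overline D$. Let $u_B$ solve the Itô equation obtained from (1) by replacing $\mathbf W$ with a standard Brownian motion $B$. The analogue of the Gramian of [22] is the operator

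$$P_T=\int_0^T\mathbb E[u_B(t)\otimes u_B(t)]\,dt$$

on $L^2(D)$. Let $\lambda_1\ge\lambda_2\ge\dots$ be its eigenvalues.

**Proposition 6.3.** *Under this assumption, $\sum_{i>r}\lambda_i\le C_Nr^{-N}$ for every $N$.*

*Proof.* For smooth data and under stochastic parabolicity, Krylov's weighted estimates [16] state that

$$\mathbb E\int_0^T\big(\|u_B\|_{H_0^1(D)}^2+\|\varphi^j\partial_\zeta^ju_B\|_{L^2(D)}^2\big)dt<\infty\qquad\text{for all }j\ge0.$$

We discard the part of $u_B$ within distance $\delta$ of $\partial D$. By Poincaré's inequality, this causes a squared error of at most $C\delta^2$ in $L^2(\Omega\times[0,T]\times D)$. We split the rest into $O(\log(1/\delta))$ dyadic pieces as in Lemma 4.1 and keep $K$ Fourier modes of each. This adds a squared error of at most $C_jK^{-2j}$. For $\delta=K^{-j}$, the resulting space has dimension at most $C_jK\log K$. The claim follows because $\sum_{i>r}\lambda_i$ is the minimum of $\mathbb E\int_0^T\operatorname{dist}(u_B(t),\mathcal Z)^2dt$ over spaces $\mathcal Z$ of dimension $r$. ∎

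Combining this with Theorem 6.1, we see that an estimate

$$\sup_{t\le T}\|u(t)-u_r(t)\|\le C(\mathbf W)\,r^N\Big(\sum_{i>r}\lambda_i\Big)^{\vartheta}\qquad\text{for all }r$$

fails almost surely for $H\in(1/4,1/2)$. This holds for all exponents $N,\vartheta>0$ and for all approximations $u_r$ with values in $r$-dimensional subspaces.

**Remark 6.4.** The RPDE discretized in [22] has $D=(0,1)$, $L=\partial_\zeta^2$, $\beta=(0.4,-0.2)$, smooth $\gamma_k$, a positive $g$ and $H=0.4$. It satisfies all assumptions of this section, and the exponent in Theorem 6.1 is $5/2$. This does not conflict with the very small errors reported there. Those compare a scalar output, in $L^2(0,T)$, with that of a fixed finite difference system of dimension $100$. Theorems 6.1 and 6.2 concern the RPDE itself.

## Appendix A: Flows and interior estimates

We collect the standard results used above. They also hold for the operators (6), uniformly in $|\theta|\le7$.

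**(A1)** For $\mathbf W\in\mathcal W$, the maps $\psi_t$ are diffeomorphisms. For every $j$, the functions $\psi$, $\psi^{-1}$ and $\mu$ are bounded in $C^\alpha([0,T];C^j)$, uniformly on $\mathcal W$. They depend continuously on $\mathbf W$ in $C([0,T];C^j)$. See [9, Chapters 10 and 11].

**(A2)** The Euler estimate for these flows ([9, Chapter 10], see also [3]) gives

$$\Big\|S_tS_s^{-1}h-\sum_{|\mathbf k|\le n}\mathbb W_{s,t}^{\mathbf k}\Gamma_{\mathbf k}h\Big\|_\infty\le C\|h\|_{C^{n+2}}|t-s|^{(n+1)\alpha},\qquad s\le t.$$

To first order, $\psi_t\circ\psi_s^{-1}=\mathrm{id}-\sum_k\beta_k\,(W^k(t)-W^k(s))+O(|t-s|^{2\alpha})$ for all $s,t$. The propagator of a driftless linear RDE with coefficients $N_k$ is the series $\sum_{\mathbf k}\mathbb W_{s,t}^{\mathbf k}N_{\mathbf k}$. By Lyons' extension theorem [19], $|\mathbb W_{s,t}^{\mathbf k}|\le(C|t-s|^\alpha)^{|\mathbf k|}/(\alpha|\mathbf k|)!$ for all words $\mathbf k$.

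**(A3)** Consider a uniformly elliptic diffusion generator on $\mathbb T$ whose coefficients are continuous in time and bounded in every $C^j$. The associated Itô equation, with the symmetric square root as diffusion coefficient, generates a flow $Y_s$ of diffeomorphisms. The suprema over $s$ and $\zeta$ of $|DY_s|$, $|D^2Y_s|$ and $|(DY_s)^{-1}|$ have moments of all orders, bounded in terms of the coefficients [18, Chapter 4]. The same holds for the Hölder seminorms of $s\mapsto Y_s(\zeta)$ with exponent below $1/2$. Moreover, $\mathbb E\sup_{\sigma\le s}|Y_\sigma(\zeta)-\zeta|^p\le C_ps^{p/2}$ for all $p\ge1$. By the support theorem, $Y(\zeta)$ stays with positive probability in any tube around a continuous curve starting at $\zeta$.

**(A4)** Let $\partial_tw=(L_t-V_t)w$ on $\mathbb T$ with $V_t\ge0$. Let $\mathcal O$ be open, and let $\mathcal O_\lambda$ be its $\lambda$-neighbourhood, where $\lambda\le1$. If $V_t$ is locally constant on $\mathcal O_\lambda$ for $(t_0-\lambda^2)_+\le t\le t_0$, then

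$$\|w(t_0)\|_{H^j(\mathcal O)}\le C_j\lambda^{-j}\Big(\sup_{t\le t_0}\|w(t)\|+\mathbf 1_{\{t_0<\lambda^2\}}\|w(0)\|_{H^j(\mathcal O_\lambda)}\Big).$$

This is the iterated Caccioppoli inequality, obtained by differentiating the equation in space and testing with nested cutoffs. The constant does not depend on $V_t$, which commutes with the derivatives on $\mathcal O_\lambda$ and has the dissipative sign.

## References

[1] D. An, J.-P. Liu, and L. Lin. Linear combination of Hamiltonian simulation for nonunitary dynamics with optimal state preparation cost. *Phys. Rev. Lett.*, 131, 2023.

[2] C. Bayer and M. Redmann. Dimension reduction for path signatures. arXiv:2412.14723.

[3] C. Bellingeri, A. Djurdjevac, P. K. Friz, and N. Tapia. Transport and continuity equations with (very) rough noise. *Partial Differ. Equ. Appl.*, 2, 2021.

[4] L. Benigni, C. Cosco, A. Shapira, and K. J. Wiese. Hausdorff dimension of the record set of a fractional Brownian motion. *Electron. Commun. Probab.*, 23, 2018. Numbering as in arXiv:1706.09726.

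[5] M. Caruana and P. Friz. Partial differential equations driven by rough paths. *J. Differential Equations*, 247:140–173, 2009.

[6] M. Christ and A. Kiselev. Maximal functions associated to filtrations. *J. Funct. Anal.*, 179:409–425, 2001.

[7] L. Coutin and Z. Qian. Stochastic analysis, rough path analysis and fractional Brownian motions. *Probab. Theory Related Fields*, 122:108–140, 2002.

[8] J. Diehl, H. Oberhauser, and S. Riedel. A Lévy area between Brownian motion and rough paths with applications to robust nonlinear filtering and rough partial differential equations. *Stochastic Process. Appl.*, 125:161–181, 2015.

[9] P. K. Friz and N. B. Victoir. *Multidimensional Stochastic Processes as Rough Paths*. Cambridge University Press, 2010.

[10] M. Gerencsér. Boundary regularity of stochastic PDEs. *Ann. Probab.*, 47, 2019. arXiv:1705.05364.

[11] C. Greif and K. Urban. Decay of the Kolmogorov $N$-width for wave problems. *Appl. Math. Lett.*, 96:216–222, 2019.

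[12] J. S. Hesthaven, B. Peherstorfer, and B. Unger. Nonlinear model reduction for transport-dominated problems. arXiv:2602.01397.

[13] A. Hocquet and M. Hofmanová. An energy method for rough partial differential equations. *J. Differential Equations*, 265:1407–1466, 2018.

[14] S. Hofmann and J. L. Lewis. $L^2$ solvability and representation by caloric layer potentials in time-varying domains. *Ann. of Math.*, 144:349–420, 1996.

[15] N. Jamshidi and M. Redmann. (Empirical) Gramian-based dimension reduction for stochastic differential equations driven by fractional Brownian motion. arXiv:2307.04614.

[16] N. V. Krylov. A $W_2^n$-theory of the Dirichlet problem for SPDEs in general smooth domains. *Probab. Theory Related Fields*, 98:389–421, 1994.

[17] N. V. Krylov. Brownian trajectory is a regular lateral boundary for the heat equation. *SIAM J. Math. Anal.*, 34:1167–1182, 2003.

[18] H. Kunita. *Stochastic Flows and Stochastic Differential Equations*. Cambridge University Press, 1990.

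[19] T. J. Lyons. Differential equations driven by rough signals. *Rev. Mat. Iberoamericana*, 14:215–310, 1998.

[20] G. M. Molchan. Maximum of a fractional Brownian motion: probabilities of small values. *Comm. Math. Phys.*, 205:97–111, 1999.

[21] M. Ohlberger and S. Rave. Reduced basis methods: success, limitations and future challenges. *Proceedings of ALGORITMY*, 1–12, 2016.

[22] M. Redmann and S. Riedel. Exact dimension reduction for rough differential equations. arXiv:2306.17579.
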